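# Pointwise Binary Classification with Confidence Comparisons: Triples Replace Clean Labels for Statistical Query Learners at Fixed Accuracy, and Pairs Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise comparison (Pcomp) classification trains a binary classifier from statements that one unlabeled instance is more likely to be positive than another. Its standard analysis generates these statements from hidden labels. We study comparisons that follow the true class posterior, and show that efficient learnability depends on whether two comparisons share an instance.

First, disjoint random pairs do not suffice for statistical query (SQ) algorithms. No polynomial-time SQ algorithm beats random guessing by a constant, even when the Bayes classifier is a halfspace and the Bayes risk is arbitrarily small.

Second, random triples do suffice, where two instances are compared with a common third. Suppose that the Bayes classifier lies in a class with a distribution-free SQ learner of complexity $T$ for noise-free labels. Without labels, and for every instance distribution and noise level, we learn a score whose thresholding has excess risk at most $\epsilon$, in time $2^{\widetilde O(\epsilon^{-6})}T^{O(1)}$. The threshold is set from the mass of the Bayes-positive region, or from $O(\epsilon^{-2})$ noisy labels. If answers within each Bayes class are arbitrary, even intransitive, time $T^{\widetilde O(\epsilon^{-6})}$ suffices.

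## 1. Introduction

Weakly supervised learning replaces labels with information that is cheaper or safer to collect. One such type of information is the *pairwise confidence comparison* of Feng et al. (2021), in which a labeler says which of two instances is more likely to be positive. A main argument for it is class overlap: labelers with different standards disagree about labels, yet agree about comparisons.

This argument raises a basic question. *When the classes overlap, can passively collected confidence comparisons do the work of clean labels?* The existing theory does not answer it. To obtain an unbiased risk estimator (URE), Feng et al. let the labeler draw labels for a pair and discard the pair if the labels contradict its order. Such data can be simulated from noisy labels, so they inherit all the difficulty of noisy labels. A labeler who actually compares confidences produces different data.

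We answer the question for statistical query (SQ) learners, at every fixed accuracy. The answer is negative if each instance appears in one comparison. It is positive if one instance in three appears in two. Our contributions are the following.

- **Pairs are hard.** Learning a halfspace Bayes classifier from disjoint pairs has superpolynomial SQ complexity, even for target risk $0.49$ (Theorem 2). The comparisons contain no mistakes, the instance distribution is known, and the class overlap is arbitrarily small.
- **Triples replace clean labels.** Every distribution-free SQ learner for noise-free labels can be turned into a learner from random triples, provided that its class contains the Bayes classifier (Theorem 3). At fixed accuracy the overhead is polynomial. No margin or noise condition is needed, and side information is used only to set one threshold.
- **Only comparisons across the Bayes boundary have to be correct.** The reduction stays polynomial at fixed accuracy when all other answers are arbitrary, although the degree of the polynomial then depends on the accuracy.

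In particular, triples give a distribution-free polynomial-time approximation scheme for the Bayes risk whenever the Bayes classifier is a halfspace (Corollary 2). SQ algorithms cannot achieve this from pairs, and they cannot achieve it from noisy labels (Nasser & Tiegel, 2022).

## 2. Preliminaries

Comparisons have been studied most in active learning (Kane et al., 2017; Xu et al., 2017; Hopkins et al., 2020). The closest of these works is that of Xu et al., who sort a sample adaptively and then find the class boundary with labels. In sorting, the number of comparisons per instance grows with the sample size. Here the comparisons are fixed in advance, and no instance takes part in more than two.

In the passive setting, risk estimators are known for tuples generated from hidden labels (Huang et al., 2025), for numerical confidence differences (Wang et al., 2023), and for comparisons coupled with similarity labels (Tate et al., 2026). We know of no earlier distribution-free efficient algorithm for the data considered below, and no earlier separation between its pairs and triples.

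**Binary Classification.** Let $\mu$ be a distribution on $\mathcal X\subseteq\mathbb R^d$, and let $\eta(x)=\Pr[y=+1\mid x]$ be the confidence. All sets and functions are Borel. The class prior is $\pi_+=\mathbb E\,\eta(x)$, and the risk of $g:\mathcal X\to\{\pm1\}$ is $R(g)=\Pr[g(x)\ne y]$. Put
$$P=\{\eta>1/2\},\qquad N=\mathcal X\setminus P,\qquad t=\mu(N).$$
The Bayes classifier $h^\star$ equals $+1$ on $P$ and $-1$ on $N$. Its risk is $R^\star$, and every $g$ satisfies $R(g)\le R^\star+\mu(g\ne h^\star)$. We write $\mu_U$ and $\mathbb E_U$ for conditioning on $x\in U$, and $|\cdot|$ for the Euclidean norm.

**Statistical Query Learning.** A statistical query (Kearns, 1998) is a $[-1,1]$-valued function of one observation. An oracle of tolerance $\tau$ returns its expectation up to an arbitrary error of at most $\tau$.

A class $\mathcal H$ has an *SQ learner of complexity $T\ge2$* if there is a possibly randomized algorithm $\mathcal A$ with the following property. Let $D$ be any distribution on $\mathcal X$, let $h\in\mathcal H$, and give $\mathcal A$ any oracle of tolerance $1/T$ for $(x,h(x))$ with $x\sim D$. Then, with probability at least $2/3$, $\mathcal A$ outputs a classifier $g$ with $D(g\ne h)\le1/4$. Its running time, and the time to evaluate a query or $g$, are at most $T$. By clocking $\mathcal A$ and clipping its queries, we may assume that these bounds hold whatever answers it receives.

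Halfspaces over points with $b$-bit coordinates have an SQ learner of complexity $\mathrm{poly}(d,b)$ (Blum et al., 1998). In our own running times we count real arithmetic operations, and we treat symmetric eigendecomposition and Gaussian sampling as polynomial-time primitives.

**Learning from Noisy Labels.** Suppose that $h^\star$ is a halfspace and that each label differs from it with probability at most $\nu<1/2$. Risk $\nu+\epsilon$ is attainable in polynomial time (Diakonikolas et al., 2019). Polynomial-time SQ algorithms cannot go below $\nu$ by a constant, even if $R^\star\to0$ (Nasser & Tiegel, 2022, building on Diakonikolas & Kane, 2022). A related barrier holds for all algorithms under a lattice assumption (Diakonikolas et al., 2022).

## 3. Data Generation Process

A *comparator* is a function $s:\mathcal X^2\to[-1,1]$ with $s(x,x')=-s(x',x)$. Asked whether $x$ is more likely to be positive than $x'$, the labeler returns $\sigma\in\{\pm1\}$ with mean $s(x,x')$. Different answers are independent given the instances. We consider two cases.

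- **(a) The exact comparator** is $s(x,x')=\operatorname{sign}(\eta(x)-\eta(x'))$ with $\operatorname{sign}(0)=0$. Ties are thus broken by a fair coin.
- **(b) A Bayes-consistent comparator** is any comparator with $s=1$ on $P\times N$. This includes case (a). It is the error-free case of the comparison condition of Xu et al. (2017).

The observations take one of two forms, with all instances drawn independently from $\mu$.

- A **pair** is $(x,x',\sigma)$, where $\sigma$ compares $x$ with $x'$.
- A **triple** is $(x_0,x_1,x_2,\sigma_1,\sigma_2)$, where $\sigma_i$ compares $x_i$ with $x_0$.

Exact comparisons are unchanged by a strictly increasing transformation of $\eta$. Some side information is therefore needed to place the decision threshold. The number $t$ plays this role, much as the class prior does for Feng et al. (2021).

To pass from comparisons to pointwise quantities, we work in $\mathbb H=L^2(\mu)$, with norm $\|\cdot\|$. The *profile* of $x$ is $\Phi(x)=s(x,\cdot)\in\mathbb H$, and $\|\Phi(x)\|\le1$. Define
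$$r(x)=\tfrac12\langle1+\Phi(x),1\rangle,\qquad \phi_+(x)=\tfrac12\langle1+\Phi(x),1_P\rangle,\qquad \phi_-(x)=\tfrac12\langle1-\Phi(x),1_N\rangle.\tag{1}$$
Against a random opponent, $r(x)$ is the probability that $x$ wins. Likewise $\phi_+(x)$ is the probability that it meets and beats a member of $P$, and $\phi_-(x)$ that it meets and loses to a member of $N$. For a bounded function $f$ and a classifier $g$, let
$$Af=\mathbb E[f(x)\Phi(x)]\in\mathbb H,\qquad L(g)=\mathbb E\big[|r(x)-t|\,1\{g(x)\ne h^\star(x)\}\big].$$

**Theorem 1.** *For every Bayes-consistent comparator, the following hold.*

1. *The functions $\phi_\pm$ take values in $[0,1]$. Moreover, $\phi_+=0$ on $N$, $\phi_-=0$ on $P$, and $\phi_+-\phi_-=r-t$.*
2. *Every classifier $g$ satisfies $\mu(g\ne h^\star)^2\le8L(g)$.*
3. *For bounded $f$ and $f'$, we have $\langle Af,Af'\rangle=\mathbb E[\sigma_1\sigma_2f(x_1)f'(x_2)]$.*

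Appendix A contains the proof. Part 1 gives
$$L(g)=\tfrac12\mathbb E|r(x)-t|-\tfrac12\mathbb E\big[g(x)\big(\tfrac{1+\sigma}2-t\big)\big].$$
When $t$ is known, pairs therefore provide a URE for $L$ up to a constant. If $h^\star$ is a halfspace, part 2 and the VC inequality show that minimizing this URE over halfspaces, on $O(d/\epsilon^4)$ pairs, gives excess risk $\epsilon$. So pairs carry enough information. The obstacle is computational.

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there is $c>0$ such that the following holds for all large $d$ and all $\nu\in(0,\epsilon/4]$. Put $\tau=d^{-c\log d/(\log\log d)^2}$. There are a distribution $\mu$ on $\{0,1\}^d$ and a family of confidence functions with these properties.*

1. *Every member takes values in $\{0,\nu,1\}$, has a halfspace as its Bayes classifier, and has $R^\star\le\nu$. All members share the same $t$ and $\pi_+$.*
2. *Consider any algorithm that makes at most $1/\tau$ statistical queries of tolerance $\tau$ to pairs from the exact comparator. For some member and some valid oracle, its output $g$ has $R(g)\ge1/2-\epsilon$ with probability at least $1-10\tau$.*

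Appendix B contains the proof. The algorithm may know $\mu$, $t$ and $\pi_+$, may query arbitrary functions of the whole pair, and may output any classifier. The theorem thus covers gradient methods on a risk estimator, with or without correction functions, when they use bounded averages known to inverse-polynomial precision.

The overlap $\nu$ can be arbitrarily small, but it cannot be zero. If $\eta$ takes only the values $0$ and $1$, then $\mathbb E[\sigma\mid x]=1_P(x)-\mu(P)$. Given $t$, pairs then answer every statistical query about clean labels.

## 4. The Proposed Method

We now learn from triples. The method regresses the profile $\Phi(x)$ on a growing list of features, and uses $\mathcal A$ to propose new features. Adding tests until no residual correlation remains is the scheme of multicalibration (Hébert-Johnson et al., 2018). Two difficulties are specific to our setting: the regression target is never observed, and $\mathcal A$ expects clean labels.

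Fix $\epsilon\in(0,1/2)$, and set
$$\tau=\frac1T,\qquad\beta=\frac{\epsilon^2}{100},\qquad\Lambda=\beta^{-1/2},\qquad J=\Big\lceil\log_2\frac{32}{\beta\tau}\Big\rceil.$$
Let $W=1$ in case (a) and $W=2\Lambda/\beta$ in case (b). The remaining parameters are
$$\alpha=\frac{\beta\tau}{4JW^J},\qquad\rho=\frac{\alpha}{8\Lambda},\qquad\Theta=\frac{4\Lambda2^J}{\alpha},\qquad\lambda=\frac{\alpha}{4\Theta}.$$

### 4.1. Regression on Unobserved Profiles

Given features $f_1,\dots,f_m:\mathcal X\to[-1,1]$, consider the ridge problem
$$\Psi=\min_{w_1,\dots,w_m\in\mathbb H}\ \mathbb E\Big\|\Phi(x)-\sum_jf_j(x)w_j\Big\|^2+\sum_j\|w_j\|^2.\tag{2}$$
Its value lies in $[0,1]$. For the minimizer, write
$$\widehat\Phi(x)=\sum_jf_j(x)w_j,\qquad\mathcal E=\Phi-\widehat\Phi,\qquad\operatorname{res}(f)=\big\|\mathbb E[f(x)\mathcal E(x)]\big\|.$$
Define $\widehat\phi_\pm$ by replacing $\Phi$ with $\widehat\Phi$ in Eq. (1). Then
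$$\phi_+-\widehat\phi_+=\tfrac12\langle\mathcal E,1_P\rangle,\qquad\phi_--\widehat\phi_-=-\tfrac12\langle\mathcal E,1_N\rangle.\tag{3}$$

The algorithm never computes $\widehat\Phi$ or $\widehat\phi_\pm$. It does have their geometry, because part 3 of Theorem 1 supplies inner products. This use of two responses to measure a second moment is familiar from Cramér–von Mises statistics and from Johnson et al. (2024).

**Lemma 1.** *Let $f:\mathcal X\to[-1,1]$ and $\delta\in(0,1)$.*

1. *Appending $f$ to the list lowers $\Psi$ by at least $\operatorname{res}(f)^2/2$.*
2. *Every orthogonal projection $\Pi$ on $\mathbb H$ satisfies $\mathbb E\|\Pi\widehat\Phi\|^2\le\mathbb E\|\Pi\Phi\|^2$.*
3. *Using $\mathrm{poly}(m,1/\delta)$ triples, operations and feature evaluations, one can estimate $\operatorname{res}(f)^2$ within $\delta$, with probability at least $1-\delta$.*
4. *At cost $\mathrm{poly}(m,1/\beta,1/\delta)$ one can compute a map $z:\mathcal X\to\mathbb R^m$, linear in the features, with the following property. With probability at least $1-\delta$, there is a linear contraction $V:\mathbb R^m\to\mathbb H$ such that, for all $x$,*
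$$\widehat\Phi(x)=Vz(x),\qquad|z(x)|^2\le\|\widehat\Phi(x)\|^2+\beta^3/64.\tag{4}$$

Appendix C contains the proof. The map $z$ lets us group instances on which the unknown predictions $\widehat\phi_\pm$ nearly agree.

**Lemma 2.** *Suppose that Eq. (4) holds. One can construct at most $M$ disjoint cells, where*
$$M=2^{\widetilde O(\epsilon^{-6})}\ \text{ in case (a)},\qquad M=T^{\widetilde O(\epsilon^{-6})}\ \text{ in case (b)}.$$
*The construction and membership tests cost $\mathrm{poly}(m,M)$. Within each cell, $|z(x)|\le\Lambda$ and $|z(x)-z(x')|\le\beta W$. With probability at least $0.99$, the following also hold.*

1. *The cells cover all but $3\beta$ of the mass of $\mu$.*
2. *There is a set $B$ with $\mu(B)\le\rho\beta$ such that $|\widehat\phi_\pm(x)-\widehat\phi_\pm(x')|\le\beta$ whenever $x,x'\notin B$ lie in the same cell.*

Appendix D contains the proof. The set $B$ appears only in the analysis.

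### 4.2. Finding Features with a Learner for Clean Labels

Call a cell $U$ *regular* if $\mu_U(B)\le\rho$. Call a regular cell *mixed* if $\widehat\phi_+\ge2\beta$ and $\widehat\phi_-\ge2\beta$ throughout $U\setminus B$.

The main idea concerns a mixed cell. Weight its points in $P$ by $\phi_+/\widehat\phi_+$ and its points in $N$ by $\phi_-/\widehat\phi_-$. This gives a distribution with clean labels, on which $\mathcal A$ must succeed. We cannot sample from it. However, the current regression predicts that both weights average to one. In other words, it predicts that the distribution looks like $\mu_U$ with random labels, and this we can simulate. No learner succeeds on random labels, so some query of $\mathcal A$, or its output, must expose an error in the regression.

The resulting test contains the unknown factor $1/\widehat\phi_\pm$. We remove it by expanding in powers of $z$ and replacing each power with a random product.

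**One Trial on a Cell $U$.**

1. Run $\mathcal A$. Answer each query $\varphi$ with an estimate of $\frac12\mathbb E_U[\varphi(x,+1)+\varphi(x,-1)]$. Use enough fresh instances that, with probability at least $5/6$, all errors are at most $\tau/2$.
2. List the constant $1$, the output of $\mathcal A$, and the functions $\varphi(\cdot,\pm1)$ for all queries $\varphi$. Choose $q$ uniformly from this list.
3. Draw $x_U\sim\mu_U$ and put $\zeta(x)=(z(x_U)-z(x))/(\beta W)$.
4. Draw $j$ uniformly from $\{0,\dots,J-1\}$, and draw independent uniform sign vectors $e_1,\dots,e_j\in\{\pm1\}^m$. Put $\psi(x)=\prod_{i\le j}\langle e_i,\zeta(x)\rangle$, and let $\bar\psi$ be $\psi$ clipped to $[-\Theta,\Theta]$.
5. Return $f=1_U\,q\,\bar\psi/\Theta$.

**Lemma 3.** *Suppose that $h^\star\in\mathcal H$, that Eq. (4) and the conclusions of Lemma 2 hold, and that $U$ is a mixed cell of positive mass. Then one trial returns $f$ with $\operatorname{res}(f)\ge\lambda\mu(U)$ with probability at least $p_0=\lambda^2/(16TJ\Lambda^2)$.*

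Appendix E contains the proof. Three ingredients have precedents. Running an SQ learner on uninformative answers to collect correlated functions goes back to Blum et al. (1994) and Bshouty & Feldman (2002). Balancing a cell so that its labels look random appears in the hard-core constructions of Casacuberta et al. (2024). The random products are the features of Kar & Karnick (2012). In our argument, both the balancing weights and the predictor that defines them are hidden from the algorithm.

### 4.3. Classification from Triples

Put $\kappa=\beta/M$ and $\gamma=\lambda\kappa$. Start with the single feature $1$, and repeat the following round $\lceil400/\gamma^2\rceil$ times, using fresh data throughout.

1. Compute $z$ and the cells by Lemmas 1 and 2.
2. Estimate the mass of every cell within $\kappa$. Retain the cells whose estimate is at least $2\kappa$.
3. On each retained cell $U$, set the round's score to an estimate of $\mathbb E_Ur=\Pr[\sigma_1=+1\mid x_1\in U]$ that is accurate within $\beta$. Set the score to $0$ elsewhere.
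4. For each retained cell $U$, take as candidates $1_U$ and the outputs of $\lceil5/p_0\rceil$ independent trials.
5. Estimate $\operatorname{res}(f)^2$ within $\gamma^2/4$ for every candidate. If some estimate is at least $3\gamma^2/4$, append one such candidate to the features.

The output $\widehat r$ is the score of a uniformly random round. Let $g_u$ be the classifier that predicts $+1$ exactly when $\widehat r(x)>u$.

**Theorem 3.** *Let $\mathcal H$ have an SQ learner of complexity $T$, and let $\epsilon\in(0,1/2)$. For every $\mu$ and $\eta$ with $h^\star\in\mathcal H$, the method above uses only triples, and with probability at least $0.9$ its output satisfies*
$$\mu(g_t\ne h^\star)\le\epsilon.$$
*The number of triples, the running time, and the time to evaluate $\widehat r$ are at most*

- *$2^{\widetilde O(\epsilon^{-6})}\,T^{O(1)}$ for the exact comparator, with the parameters of case (a);*
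- *$T^{\widetilde O(\epsilon^{-6})}$ for any Bayes-consistent comparator, with the parameters of case (b).*

Appendix F contains the proof. The score is learned without knowledge of $t$, so the threshold can be chosen afterwards from whatever side information is available.

**Corollary 1.** *Under the assumptions of Theorem 3, and within the same time bounds, each of the following is achievable with probability at least $0.8$.*

1. *Risk at most $R^\star+\epsilon$, given $t$.*
2. *Risk at most $R^\star+2\epsilon$, given $O(\epsilon^{-2})$ labeled examples. This number does not depend on $d$ or $\mathcal H$.*
3. *Risk at most $2R^\star+3\epsilon$ with a randomized classifier, given only $\pi_+$.*

Appendix G contains the proof. Combining Theorems 2 and 3 with the halfspace learner of Blum et al. (1998) gives the separation.

**Corollary 2.** *Suppose that instances have $b$-bit coordinates, that $h^\star$ is a halfspace, that comparisons are exact, and that $t$ is known. From triples, risk $R^\star+\epsilon$ is achievable for every distribution in time $2^{\widetilde O(\epsilon^{-6})}\mathrm{poly}(d,b)$. From pairs, no polynomial-time SQ algorithm guarantees risk below $1/2-\epsilon$ for any fixed $\epsilon>0$, even when $b=1$ and $R^\star$ is arbitrarily small.*

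Our method uses the answers only through averages. When $\mu$ is known, as in Theorem 2, it is itself an SQ algorithm on triples. The separation therefore holds within one model of computation.

## 5. Conclusion and Future Work

We studied classification from comparisons that follow the true confidence. For SQ algorithms, an arbitrarily small class overlap can make disjoint pairs useless. Once two comparisons share an instance, every class that is efficiently SQ-learnable from clean labels under all distributions becomes efficiently learnable at any fixed accuracy. This holds for all label noise that keeps the Bayes classifier in the class, given one threshold.

Our method is not polynomial in $1/\epsilon$, and we make no claim that it is practical. Whether a fully polynomial method exists for triples is open. It is also open whether Theorem 2 extends to all efficient algorithms under a standard hardness assumption, and what can be achieved when $h^\star$ is only close to $\mathcal H$.

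## A. Proof of Theorem 1

**Part 1.** Since $|s|\le1$, both $\phi_\pm$ lie in $[0,1]$. If $x\in N$, then $\Phi(x)=-1$ on $P$, so $\phi_+(x)=0$. If $x\in P$, then $\Phi(x)=1$ on $N$, so $\phi_-(x)=0$. Finally,
$$\phi_+-\phi_-=\tfrac12(1-2t)+\tfrac12\langle\Phi,1\rangle=r-t.$$

**Part 2.** For $u\ge0$, let $S=\{x\in P:\phi_+(x)\le u\}$. By antisymmetry of $s$,
$$u\mu(S)\ge\mathbb E[1_S\phi_+]\ge\mathbb E\Big[1_S(x)1_S(x')\frac{1+s(x,x')}2\Big]=\frac{\mu(S)^2}2.$$
Thus $\mu(S)\le2u$. The same argument applies to $\phi_-$ on $N$, so $\mu(|r-t|\le u)\le4u$. With $a=\mu(g\ne h^\star)$, it follows that
$$L(g)=\int_0^\infty\mu(g\ne h^\star,\ |r-t|>u)\,du\ge\int_0^{a/4}(a-4u)\,du=\frac{a^2}8.$$

**Part 3.** Given $x_0$, the variables $\sigma_1f(x_1)$ and $\sigma_2f'(x_2)$ are independent, with means $(Af)(x_0)$ and $(Af')(x_0)$. Averaging over $x_0$ gives the identity. ∎

## B. Proof of Theorem 2

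The notation introduced in this appendix is local to it. Lifting a periodic pattern in a hidden direction to a halfspace follows Diakonikolas & Kane (2022) and Nasser & Tiegel (2022). The final counting argument follows Blum et al. (1994). The additional task here is to hide a function of two instances, which Eq. (6) accomplishes.

**Step 1: a sequence without low frequencies.** Let $k=\lceil1/\epsilon\rceil$, $m=2k+1$ and $\delta=1/(2k+2)$. Let $I\subset\mathbb Z$ be a finite union of consecutive blocks $\{jm+1,\dots,jm+m\}$, and put
$$S=\{u\in I:\ u\bmod m\in\{1,\dots,k\}\}.$$
For a summable sequence $H$, write $\widehat H(\theta)=\sum_uH(u)e^{-i\theta u}$.

**Lemma 4.** *There is $\theta_0\in(0,1)$, depending only on $k$, such that for every such $I$ some summable $H:\mathbb Z\to\mathbb R$ satisfies the following.*

1. *$H=1$ on $S$, and $\delta-1\le H\le\delta$ outside $S$.*
2. *$\widehat H=0$ on $[-\theta_0,\theta_0]$, and $|\widehat H|\le(m+1)|I|$ everywhere.*

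*Proof.* Let $H_0$ equal $1$ on $S$, equal $2\delta-1=-k/(k+1)$ on $I\setminus S$, and vanish elsewhere. Each block sums to zero, so the partial sums of $H_0$ lie in $[0,k]$.

Fix an even smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Its inverse Fourier transform $\check\chi(u)=\frac1{2\pi}\int\chi(\theta)e^{i\theta u}d\theta$ is a real Schwartz function. Put $K(u)=\theta_0\check\chi(\theta_0u)$ for $u\in\mathbb Z$. Then $\widehat K(\theta)=\chi(\theta/\theta_0)$ on $[-\pi,\pi]$.

Let $\ell=K*H_0$. Summation by parts gives
$$\sup_u|\ell(u)|\le k\sum_u|K(u)-K(u-1)|\le k\theta_0\|\check\chi'\|_{L^1}.$$
Choose $\theta_0$ so that this is at most $\delta/m$ and so that $3\theta_0\le2\pi/m$. Define $H=H_0-m\,\ell\,1_{m\mathbb Z}$. The correction has absolute value at most $\delta$ and vanishes on $S$. This proves part 1.

Since $m1_{m\mathbb Z}(u)=\sum_{j=0}^{m-1}e^{2\pi iju/m}$, we have
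$$\widehat H(\theta)=\widehat H_0(\theta)-\sum_{j=0}^{m-1}\widehat\ell(\theta-2\pi j/m).$$
For $|\theta|\le\theta_0$, the term $j=0$ equals $\widehat H_0(\theta)$. The other terms vanish, because their arguments are at distance at least $2\theta_0$ from $2\pi\mathbb Z$. For every $\theta$, each of the $m+1$ terms has absolute value at most $|I|$. This proves part 2. ∎

**Step 2: the family.** Let $n$ be large and even. Take the shortest $I$ that contains all integers within $\sqrt{n/\epsilon}$ of $n/4$, so that $|I|=O_\epsilon(\sqrt n)$.

For every small enough $c_1>0$, there is a family $\mathcal V$ of $\lfloor e^{c_1n}\rfloor$ subsets of $[n]$, each of size $n/2$, with $|v\setminus v'|\ge n/8$ for distinct members. Indeed, two random subsets violate this with probability at most $e^{-n/16}$, by Hoeffding's inequality.

Draw $\xi\in\{0,1\}^n$ and $a_0,a_1\in\mathbb F_{2^n}$ uniformly and independently. The instance $x$ lists all monomials in $\xi$ of degree at most $2|S|$, followed by the bits of $a_0$ and $a_1$. This defines $\mu$. It needs $\exp(O_\epsilon(\sqrt n\log n))$ coordinates. Given $d$, we may therefore take $n=\Omega_\epsilon((\log d/\log\log d)^2)$ and pad with zeros.

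Identify each $v\in\mathcal V$ with a field element through its indicator vector. Let $u_v=\sum_{i\in v}\xi_i$. Let $C_v$ be the image of $a_0+va_1$ under a fixed bijection from $\mathbb F_{2^n}$ to $\{0,2^{-n},\dots,1-2^{-n}\}$. The variables $C_v$ are uniform, pairwise independent, and independent of $\xi$. Define
$$P_v=\{u_v\in S\},\qquad N_v=\{u_v\notin S\},\qquad O_v=N_v\cap\{C_v<\delta-H(u_v)\}.$$
Let $\eta_v$ equal $1$ on $P_v$, $\nu$ on $N_v\setminus O_v$, and $0$ on $O_v$.

The Bayes-positive region is $P_v$, and $R^\star\le\nu$. On the support of $\mu$, this region is where
$$\tfrac12-\prod_{j\in S}(u_v-j)^2>0,$$
and the left side is an affine function of $x$. Outside the support, set $\eta_v$ to $1$ or $0$ according to this halfspace. The law of $(u_v,C_v)$ does not depend on $v$, so neither do $t$ and $\pi_+$. This proves part 1 of the theorem.

Chebyshev's inequality gives $\Pr[u_v\notin I]\le\epsilon/8$. Also, $u_v\bmod m$ tends to the uniform distribution, and $k/m\ge1/2-\epsilon/4$. Hence, for large $n$,
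$$\mu(P_v)\ge1/2-\epsilon/2.\tag{5}$$

**Step 3: near-orthogonality.** Put $Z_v=1_{P_v}+\delta1_{N_v}-1_{O_v}$, so that $|Z_v|\le1$. The exact comparator is
$$s_v(x,x')=Z_v(x)1_{N_v}(x')-1_{N_v}(x)Z_v(x').\tag{6}$$
Indeed, both sides are antisymmetric. Both equal $0$ on $P_v\times P_v$, equal $1$ on $P_v\times N_v$, and equal $1_{O_v}(x')-1_{O_v}(x)$ on $N_v\times N_v$.

By part 1 of Lemma 4, $\mathbb E[Z_v\mid\xi]$ is within $2^{-n}$ of $H(u_v)$. Let $v\ne v'$. For $\theta_0\le|\theta|\le\pi$ and any $\theta'$, the coordinates in $v\setminus v'$ give
$$\big|\mathbb E\,e^{i\theta u_v+i\theta'u_{v'}}\big|\le\cos(\theta_0/2)^{n/8}.$$
The variables $Z_v$ and $Z_{v'}$ are independent given $\xi$. Fourier inversion and part 2 of Lemma 4 now give
$$|\mathbb E[Z_vZ_{v'}]|\le(m+1)^2|I|^2\cos(\theta_0/2)^{n/8}+2^{1-n}\le e^{-c_2n}$$
for large $n$, where $c_2>0$ depends only on $\epsilon$.

Choose $c_1\le c_2$. The Gram matrix of $(Z_v)_{v\in\mathcal V}$ then has absolute row sums at most $2$, and hence norm at most $2$. The same holds for $(Z_v\otimes1_{N_v})_{v\in\mathcal V}$ in $L^2(\mu\otimes\mu)$. Therefore, for all square-integrable $f$ and $F$,
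$$\sum_v\langle f,Z_v\rangle^2\le2\|f\|^2,\qquad\sum_v\langle F,Z_v\otimes1_{N_v}\rangle^2\le2\|F\|^2.\tag{7}$$

**Step 4: the oracle.** Choose $c$ so that $\tau\ge|\mathcal V|^{-1/4}$, and take $d$ large enough that $\tau\le\epsilon/4$. The *null value* of a query $\varphi(x,x',\sigma)$ is its mean when $\sigma$ is an independent fair coin. Put
$$\varphi_1(x,x')=\tfrac12\big(\varphi(x,x',+1)-\varphi(x,x',-1)\big),\qquad F(x,x')=\varphi_1(x,x')-\varphi_1(x',x).$$
Then $|F|\le2$. By Eq. (6), the true mean under $\eta_v$ minus the null value equals $\langle F,Z_v\otimes1_{N_v}\rangle$. By Eq. (7), this exceeds $\tau$ in absolute value for at most $8/\tau^2$ members $v$.

Let the oracle return the null value whenever that is a valid answer, and the true mean otherwise. Fix the algorithm's coins, and let $g$ be its output when all answers are null values. For all but $8/\tau^3$ members, this is its actual run. For all but $2/\tau^2$ members, Eq. (7) gives $\langle1_{\{g=+1\}},Z_v\rangle\le\tau$.

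Since $Z_v=1$ on $P_v$ and $Z_v\ge-1$ elsewhere, we have the pointwise bound
$$1\{g\ne h_v^\star\}\ge1_{P_v}-1_{\{g=+1\}}Z_v.$$
Outside a fraction $10\tau^{-3}/|\mathcal V|\le10\tau$ of the family, Eq. (5) therefore gives
$$R(g)\ge\mu(g\ne h_v^\star)-R^\star\ge\mu(P_v)-\tau-\nu\ge1/2-\epsilon.$$
Averaging over the coins yields one member for which this holds with probability at least $1-10\tau$. ∎

## C. Proof of Lemma 1

**Part 1.** Keep the old coefficients, and give $f$ the coefficient $w=\frac12\mathbb E[f\mathcal E]$. The objective changes by
$$-2\langle w,\mathbb E[f\mathcal E]\rangle+(\mathbb Ef^2+1)\|w\|^2\le-\tfrac12\operatorname{res}(f)^2.$$

**Part 2.** Write $F=(f_1,\dots,f_m)^\top$ and $G=\mathbb E[FF^\top]$. The normal equations of Eq. (2) give
$$w_i=\sum_j\big((G+I)^{-1}\big)_{ij}\,Af_j.\tag{8}$$
For each $e\in\mathbb H$, the function $\langle\widehat\Phi,e\rangle$ is thus the image of $\langle\Phi,e\rangle$ under the operator $u\mapsto F^\top(G+I)^{-1}\mathbb E[Fu]$. This operator is self-adjoint on $L^2(\mu)$. Its nonzero eigenvalues are $a/(1+a)$ for eigenvalues $a$ of $G$, so it is a contraction. Summing over an orthonormal basis of the range of $\Pi$ proves the claim.

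**Part 3.** We have $\mathbb E[f\mathcal E]=Af-\sum_j\mathbb E[ff_j]w_j$. By Eq. (8), $\operatorname{res}(f)^2$ is a polynomial of constant degree, with $\mathrm{poly}(m)$ terms, in three kinds of quantities:

- the entries of $(G+I)^{-1}$;
- the numbers $\mathbb E[ff_j]$;
- the inner products among $Af,Af_1,\dots,Af_m$.

All lie in $[-1,1]$. The last two kinds, and the entries of $G$, are means of $[-1,1]$-valued functions of a triple, by part 3 of Theorem 1. For the empirical matrix $\widetilde G\succeq0$, we have $\|(\widetilde G+I)^{-1}-(G+I)^{-1}\|\le\|\widetilde G-G\|$. Hoeffding's inequality and a union bound give the claim.

**Part 4.** In the same way, estimate $K=(\langle w_i,w_j\rangle)_{ij}$ by a symmetric matrix, with operator error at most $\beta^3/(128m)$. Add $\beta^3/(128m)$ times the identity. The result $\widehat K$ satisfies
$$K\preceq\widehat K\preceq K+\frac{\beta^3}{64m}I.$$
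Set $z(x)=\widehat K^{1/2}F(x)$. For every $c\in\mathbb R^m$ we have $\|\sum_jc_jw_j\|\le|\widehat K^{1/2}c|$. Hence $\widehat K^{1/2}c\mapsto\sum_jc_jw_j$ is a well-defined contraction on the range of $\widehat K^{1/2}$. Extending it by zero on the orthogonal complement gives $V$. The inequality in Eq. (4) follows from $|F(x)|^2\le m$. ∎

## D. Proof of Lemma 2

Put $b_+=\frac12V^*1_P$ and $b_-=-\frac12V^*1_N$. Then $|b_\pm|\le1/2$, and
$$\widehat\phi_\pm(x)-\widehat\phi_\pm(x')=\langle b_\pm,z(x)-z(x')\rangle.\tag{9}$$
Eq. (4) and part 2 of Lemma 1 give $\mathbb E|z|^2\le2$, so $\mu(|z|>\Lambda)\le2\beta$.

Both constructions use a grid in $\mathbb R^n$ whose cubes have diameter $\beta/2$. Comparing volumes shows that at most $(C\Lambda/\beta)^n$ of these cubes meet a ball of radius $2\Lambda$, for an absolute constant $C$. We take this number as $M$.

**Case (a).** Let $n=\lceil256/\beta^3\rceil$. If $\eta(x)\ge\eta(x')$, then $\Phi(x)-\Phi(x')$ takes values in $[0,2]$ and has mean $2(r(x)-r(x'))$. Thus, for all $x$ and $x'$,
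$$\|\Phi(x)-\Phi(x')\|^2\le4|r(x)-r(x')|.$$
Split $[0,1]$ into $n$ equal intervals, and pick one profile for each interval that $r$ attains. Let $\Pi_n$ project onto their span. By part 2 of Lemma 1,
$$\mathbb E\|(I-\Pi_n)\widehat\Phi\|^2\le4/n\le\beta^3/64.$$

Let $Q_0$ project $\mathbb R^m$ onto the orthogonal complement of $\ker(\Pi_nV)$. Its rank is at most $n$, and $\|\Pi_n\widehat\Phi\|=\|\Pi_nVQ_0z\|\le|Q_0z|$. By Eq. (4),
$$\mathbb E|z-Q_0z|^2=\mathbb E\big[|z|^2-|Q_0z|^2\big]\le\mathbb E\|(I-\Pi_n)\widehat\Phi\|^2+\beta^3/64\le\beta^3/32.$$

Since $\sum_j\|w_j\|^2\le1$, we have $|z|^2\le m+1$ everywhere. We can therefore estimate $\mathbb E[zz^\top]$ within operator error $\beta^3/(64n)$, with probability at least $0.99$. Let $Q$ project onto the top $\min(n,m)$ eigenvectors of the estimate. Then
$$\mathbb E|z-Qz|^2\le\frac{\beta^3}{32}+2n\cdot\frac{\beta^3}{64n}=\frac{\beta^3}{16}.$$

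Keep the points with $|z|\le\Lambda$ and $|z-Qz|\le\beta/4$, and group them by the cube that contains $Qz$. By Markov's inequality, the uncovered mass is at most $3\beta$. Within a cell, $|z(x)-z(x')|\le\beta$. Eq. (9) gives the second conclusion with $B=\emptyset$. Finally, $M=2^{O(\beta^{-3}\log(1/\beta))}$.

**Case (b).** Let $\Gamma$ be an $n\times m$ matrix with independent $\mathcal N(0,1/n)$ entries. We use the random projection inequality (Arriaga & Vempala, 2006): for fixed vectors $a,a'$ and $0<u\le1/2$,
$$\Pr\big[|\langle\Gamma a,\Gamma a'\rangle-\langle a,a'\rangle|>u|a||a'|\big]\le4e^{-nu^2/8}.$$
Take $u=\beta/(4\Lambda)$, and the least $n$ for which the right side is at most $\rho\beta/500$. Say that $(a,a')$ is *distorted* if the displayed event occurs.

Keep the points with $|z|\le\Lambda$ and $|\Gamma z|\le2\Lambda$, and group them by the cube that contains $\Gamma z$. Within a cell, $|z(x)-z(x')|\le2\Lambda=\beta W$.

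Let $B$ consist of the points with $|z|\le\Lambda$ for which $(z,z)$, $(b_+,z)$ or $(b_-,z)$ is distorted. By Markov's inequality and a union bound, with probability at least $0.99$ we have $\mu(B)\le\rho\beta$, and neither $(b_+,b_+)$ nor $(b_-,b_-)$ is distorted.

On this event, the uncovered mass is at most $2\beta+\rho\beta\le3\beta$, and $|\Gamma b_\pm|\le1$. For $x,x'\notin B$ in one cell,
$$|\langle b_\pm,z(x)-z(x')\rangle|\le\beta/2+u\Lambda\le\beta.$$
With Eq. (9), this gives the second conclusion. Since $\log(1/\rho)=O(\log(T/\beta)\log(1/\beta))$, we obtain $M=(T/\beta)^{O(\beta^{-3}\log^2(1/\beta))}$. ∎

## E. Proof of Lemma 3

On $U$ we have $\|\mathcal E\|\le1+\Lambda\le2\Lambda$ and $|\zeta|\le1$. Define $\omega_\pm=\phi_\pm/\widehat\phi_\pm$ on $U\setminus B$, and $\omega_\pm=0$ elsewhere. These weights lie in $[0,1/(2\beta)]$. By Theorem 1, $\omega_+$ vanishes on $N$ and $\omega_-$ vanishes on $P$. Put
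$$\Delta_\pm(q)=\mathbb E_U[q\,(\omega_\pm-1)].$$
Call $q$ a *witness* if $|\Delta_+(q)|\ge\tau/8$ or $|\Delta_-(q)|\ge\tau/8$.

**Step 1: the list contains a witness with probability at least $1/2$.** If the constant $1$ is a witness, there is nothing to prove. Otherwise, $Z=\frac12\mathbb E_U[\omega_++\omega_-]$ satisfies $|Z-1|<\tau/8$. Let $D$ be the distribution with density $(\omega_++\omega_-)/(2Z)$ with respect to $\mu_U$.

For a query $\varphi$, write $\varphi_\pm=\varphi(\cdot,\pm1)$. Then
$$Z\,\mathbb E_D\,\varphi(x,h^\star(x))=\tfrac12\mathbb E_U[\varphi_++\varphi_-]+\tfrac12\big(\Delta_+(\varphi_+)+\Delta_-(\varphi_-)\big).$$
If neither $\varphi_+$ nor $\varphi_-$ is a witness, it follows that
$$\Big|\mathbb E_D\,\varphi(x,h^\star(x))-\tfrac12\mathbb E_U[\varphi_++\varphi_-]\Big|<\frac\tau4.\tag{10}$$

Couple the actual run of $\mathcal A$ with a corrected run that uses the same randomness. In the corrected run, any answer that is not within $\tau$ of $\mathbb E_D\,\varphi(x,h^\star(x))$ is replaced by that mean. This is a valid oracle for $(D,h^\star)$. With probability at least $2/3-1/6=1/2$, the corrected run outputs a classifier of error at most $1/4$ under $D$, and all estimates in the actual run are accurate within $\tau/2$.

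Suppose that this happens and that the list contains no witness. By Eq. (10), no answer needs correction. The two runs coincide, so the actual output $g$ satisfies $\mathbb E_D[gh^\star]\ge1/2$. But neither $g$ nor $-g$ is a witness. Eq. (10) for $\varphi(x,y)=yg(x)$ then gives $\mathbb E_D[gh^\star]<\tau/4$, a contradiction.

**Step 2: removing the denominator.** Suppose that the chosen $q$ is a witness and that $x_U\notin B$. Fix a sign for which $|\Delta_\pm(q)|\ge\tau/8$, and drop it from the notation. Put
$$c=\widehat\phi(x_U)\ge2\beta,\qquad v(x)=1-\widehat\phi(x)/c.$$
Lemma 2 gives $|v|\le1/2$ on $U\setminus B$. By Eq. (9), $v=\langle a,\zeta\rangle$ with $a=\beta Wb/c$. Thus $|a|\le W$, and $|v|\le W$ on all of $U$.

Consider the function
$$\Omega=\frac{\phi-\widehat\phi}{c}\sum_{j=0}^{J-1}v^j.$$
On $U\setminus B$ we have $\Omega=(1-v^J)(\omega-1)$, so
$$|\Omega-(\omega-1)|\le2^{-J}/\beta\le\tau/32.$$
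On $U\cap B$ we have $\omega=0$, and $|\phi-\widehat\phi|\le\Lambda$ by Eq. (3). Hence on that set
$$|\Omega-(\omega-1)|\le1+\frac{\Lambda JW^J}{2\beta}\le\frac{\Lambda JW^J}{\beta}=\frac{\tau}{32\rho}.$$
Since $\mu_U(B)\le\rho$, we conclude that $|\mathbb E_U[q\Omega]|\ge\tau/8-\tau/16=\tau/16$.

Some $j<J$ therefore satisfies $|\mathbb E_U[qv^j(\phi-\widehat\phi)]|\ge\beta\tau/(8J)$. By Eq. (3),
$$\big\|\mathbb E_U[q\,\langle a,\zeta\rangle^j\,\mathcal E]\big\|\ge\frac{\beta\tau}{4J}.\tag{11}$$

**Step 3: removing the unknown vector $a$.** Suppose that the trial draws this $j$. Let
$$Y=\|\mathbb E_U[q\psi\mathcal E]\|,\qquad\bar Y=\|\mathbb E_U[q\bar\psi\mathcal E]\|,$$
and write $\mathbb E_e$ for expectation over the sign vectors. The products of their coordinates are orthonormal. By the Cauchy–Schwarz inequality and Eq. (11),
$$\mathbb E_eY^2=\sum_{i_1,\dots,i_j}\big\|\mathbb E_U[q\,\zeta_{i_1}\cdots\zeta_{i_j}\mathcal E]\big\|^2\ge W^{-2j}\Big(\frac{\beta\tau}{4J}\Big)^2\ge\alpha^2.$$

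For $x\in U$ we have $\mathbb E_e\psi(x)^4\le3^J$, because $|\zeta(x)|\le1$. Also $|\psi-\bar\psi|\le\psi^2/\Theta$. Hence
$$\mathbb E_e(Y-\bar Y)^2\le\frac{4\Lambda^2\,3^J}{\Theta^2}\le\frac{\alpha^2}4.$$
The triangle inequality in $L^2$ gives $\mathbb E_e\bar Y^2\ge\alpha^2/4$.

The variable $X=\operatorname{res}(f)/\mu(U)=\bar Y/\Theta$ thus satisfies $\mathbb E_eX^2\ge4\lambda^2$ and $0\le X\le2\Lambda$. It follows that $\Pr[X\ge\lambda]\ge3\lambda^2/(4\Lambda^2)$.

**Step 4: the success probability.** The list has at most $2T+2\le3T$ entries. The point $x_U$ is independent of the list, and avoids $B$ with probability at least $1-\rho\ge1/2$. The trial therefore succeeds with probability at least
$$\frac12\cdot\frac1{3T}\cdot\frac12\cdot\frac1J\cdot\frac{3\lambda^2}{4\Lambda^2}=p_0.\qquad∎$$

## F. Proof of Theorem 3

**The good event.** Choose the sample sizes so that, with probability at least $0.99$, Eq. (4) holds and the estimates in steps 2, 3 and 5 are accurate in every round. On this event:

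- every retained cell has mass at least $\kappa$, and the other cells have total mass at most $3\kappa M=3\beta$;
- every appended feature has $\operatorname{res}(f)^2\ge\gamma^2/2$;
- in a round that appends nothing, every candidate has $\operatorname{res}(f)<\gamma$.

Since $\Psi\in[0,1]$, part 1 of Lemma 1 shows that at most $4/\gamma^2$ rounds append a feature. The output round is one of them with probability at most $0.01$.

In the output round, the conclusions of Lemma 2 fail with probability at most $0.01$. If they hold and some retained cell is mixed, fix one such cell. By Lemma 3, the probability that none of its trials gives $\operatorname{res}(f)\ge\lambda\kappa=\gamma$ is at most $e^{-5}<0.01$.

With probability at least $0.96$, none of these four failures occurs. Then, in the output round, no retained cell is mixed, and every retained cell has
$$\operatorname{res}(1_U)<\gamma\le\beta\mu(U).$$

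**The error.** Let $U$ be retained and regular. It is not mixed, so for one of the two signs we have $\widehat\phi<2\beta$ at some point of $U\setminus B$. By Lemma 2, $\widehat\phi\le3\beta$ throughout $U\setminus B$. Also $\widehat\phi\le(1+\Lambda)/2\le\Lambda$ on $U$. Eq. (3) gives
$$\min\{\mathbb E_U\phi_+,\mathbb E_U\phi_-\}\le3\beta+\rho\Lambda+\frac{\operatorname{res}(1_U)}{2\mu(U)}\le4\beta.$$

The classifier $g_t$ is constant on $U$. Its contribution to $L$, conditional on $U$, is $\mathbb E_U\phi_-$ if it predicts $+1$ and $\mathbb E_U\phi_+$ otherwise. The difference $\mathbb E_U\phi_+-\mathbb E_U\phi_-$ equals $\mathbb E_Ur-t$, and $\widehat r$ is within $\beta$ of $\mathbb E_Ur$. The conditional contribution therefore exceeds the smaller of the two values by at most $\beta$, so it is at most $5\beta$.

The remaining points are uncovered, lie in a cell that was not retained, or lie in a cell that is not regular. These sets have mass at most $3\beta$, $3\beta$ and $\mu(B)/\rho\le\beta$. Since $|r-t|\le1$, we get $L(g_t)\le12\beta$. Part 2 of Theorem 1 yields
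$$\mu(g_t\ne h^\star)\le\sqrt{96\beta}\le\epsilon.$$

**The cost.** There are $O(\gamma^{-2})$ rounds and features, and $O(M/p_0)$ trials per round. Each feature is computed from the earlier ones by linear algebra, a cell test, and one evaluation of a function supplied by $\mathcal A$. Evaluating the features in order therefore has polynomial cost.

Sampling from a retained cell by rejection takes at most $1/\kappa$ draws in expectation. Stopping the whole procedure at a polynomial budget adds at most $0.01$ to the failure probability. The total cost is polynomial in $T$, $M$, $1/\beta$ and $1/\lambda$.

In case (a), $1/\lambda=\mathrm{poly}(T/\beta)$. In case (b), $1/\lambda=(T/\beta)^{O(\log(1/\beta))}$. The bounds on $M$ in Lemma 2 complete the proof. ∎

## G. Proof of Corollary 1

Work on the event of Theorem 3. Part 1 is immediate.

For part 2, the classifiers $g_u$ form a nested family, which has VC dimension at most one. With probability at least $0.9$, empirical risk minimization over $u$ on $O(\epsilon^{-2})$ fresh labeled examples gives risk at most $R(g_t)+\epsilon$.

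For part 3, order instances by $\widehat r$, breaking ties with an independent uniform variable. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\epsilon^{-2})$ unlabeled instances determine, with probability at least $0.9$, an upper segment of this order whose mass is within $\epsilon$ of $\pi_+$. Let $g$ predict $+1$ on that segment.

The positive regions of $g$ and $g_t$ are nested, so their disagreement equals the difference of their masses. This is at most $2\epsilon+|\pi_+-\mu(P)|$. Moreover,
$$|\pi_+-\mu(P)|\le\mathbb E|\eta-1_P|=R^\star.$$
Hence $R(g)\le R(g_t)+R^\star+2\epsilon\le2R^\star+3\epsilon$. ∎
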